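# Altitude-Loss Optimal Glides Around Non-Degenerate Ground Obstacles – A Short Proof of the Tangent-Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An aircraft without thrust must often glide around high ground to reach a landing site. Segal, Bar-Gill and Shimkin showed that, in constant wind and with turns neglected, such a glide of least altitude loss begins with a straight segment to one of two tangent points of an obstacle. We give a short, self-contained proof. Its main step is to slide a point on the edge of the target's shadow towards the aircraft until it meets an obstacle. This produces the tangent point and shows, at the same time, that it belongs to the required pair.

As in the original setting, the wind is below the maximum airspeed, the tangent points are finite in number, and obstacles are bounded by curves. We make two further conditions explicit: free points near the start are directly reachable, and the trajectory does not thread a gap of zero width. Examples show that neither can be dropped. If these conditions hold at every vertex and the search graph is finite, A\* returns an optimal trajectory whenever one exists.

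## Nomenclature

| Symbol | Meaning |
|---|---|
| ALO, FTP | Altitude-loss optimal; free tangent point |
| $P_A,\ z_A,\ P_B$ | Initial position, initial altitude, target position |
| $u,\ W$ | Air velocity of the aircraft; wind velocity |
| $f,\ J$ | Sink rate; altitude loss |
| $M(x)$ | Least loss of a straight glide with displacement $x$ |
| DTM | Terrain elevation, including the safety margin |
| $D,\ S$ | Directly reachable set; shadow of the target |

## I. Introduction

After an engine failure, the pilot needs a route to a landing site that clears the terrain and spends as little altitude as possible. Segal, Bar-Gill and Shimkin [1] reduce this problem to a search in a sparse graph. Their main result [1, Theorems 2 and 3] concerns a target that cannot be reached by a straight glide. It states that every optimal trajectory first flies straight to a free tangent point (FTP) of an obstacle, and that only two *essential* FTPs per obstacle need be considered. This paper gives a simpler proof of that result.

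### A. Literature Review

Visibility graphs for path planning go back to work such as [3], and tangent graphs for curved obstacles are treated in [4]. In a polygonal domain, the region visible from a point is separated from the hidden pockets by radial segments called windows; see [5] and [6, Lemma 4.1]. Our notion of a shadow comes from this picture. For gliding, the obstacle-free problem was solved in [2]. Piccioli [7] treats terrain and wind numerically through a Hamilton–Jacobi equation.

The proof in [1] has three stages:

1. It imports the obstacle-free theorem from [2].
2. It prolongs the sight line beyond each FTP to the next obstacle, and asserts from a figure that these segments make up the boundary between the directly reachable points and the other free points.
3. It discards the non-essential FTPs by a further crossing argument.

We know of no other proof.

### B. Main Contribution and Paper Outline

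We replace the last two stages by one observation, Lemma 2, which uses only compactness and connectedness. It requires no description of the boundary of the directly reachable set. Planar topology enters only to confirm that a cell of an obstacle has at most two FTPs as corners, a fact that [1] builds into its definition.

We also prove the obstacle-free theorem in a few lines, by the standard averaging argument that underlies the Hopf–Lax formula [8]. The exchange step in Lemma 1 and the search graph are due to [1].

The statement itself needs some care. With the strict terrain constraint printed in [1], it is vacuously true, because no optimal trajectory to a hidden target exists. We therefore allow equality in the constraint, as in [7] and in the definition of free space in [1]. The statement then fails in two degenerate situations, which we exclude by Assumption 1 and Definition 4. Neither situation arises for limits of trajectories that are admissible in [1] from the given initial state.

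Section II presents the model. Section III proves the theorem and derives the optimality of the search on a finite graph. Section IV concludes. The Appendix treats the strict constraint and the degenerate cases; the proofs in Sections II and III do not use it.

## II. Model and Problem Statement

### A. The Optimization Problem

We use the model of [1], with altitude measured upwards. The horizontal position $x\in\mathbb R^2$ and the altitude $z$ satisfy

$$
\dot x=u+W,\qquad \dot z=-f(|u|),\qquad f(V)=K_{SR}\left(V^3+\frac{V_0^4}{V}\right),
$$

where $K_{SR},V_0>0$. The control $u$ is measurable, with $0<V_{stall}\le |u|\le V_{max}$. We use only that $f$ is continuous, positive and strictly convex. The wind is constant and $|W|<V_{max}$, so that every ground heading can be flown, as the ALO manifold of [1] requires.

The terrain function DTM is continuous. A trajectory is *feasible* if its *clearance* $z-\mathrm{DTM}(x)$ is nonnegative throughout. An *ALO trajectory* is a feasible trajectory from $(P_A,z_A)$ to $P_B$ of least altitude loss $J=\int f(|u|)\,dt$. Its *track* is its projection on the horizontal plane.

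### B. The ALO Free-Space Glide

Call a glide *straight* if $u$ is constant almost everywhere. Let $M(x)$ be the least loss of a straight glide with displacement $x$. The minimum exists by compactness, and $M(\lambda x)=\lambda M(x)$ for $\lambda\ge0$. This function is the ALO manifold of [1].

**Theorem 1** (cf. [2]). *Every glide with displacement $x$ loses at least $M(x)$, and equality holds only for a straight glide.*

*Proof.* Let the glide have duration $T>0$ and mean airspeed $\bar V\in[V_{stall},V_{max}]$. Jensen's inequality and the triangle inequality give

$$
J\ge Tf(\bar V),\qquad |x-TW|=\left|\int_0^T u\,dt\right|\le T\bar V. \tag{1}
$$

The function $|x-tW|-t\bar V$ is nonnegative at $0$ and nonpositive at $T$, so it vanishes at some $t\in[0,T]$. A straight glide at airspeed $\bar V$ therefore covers $x$ in time $t$, and

$$
M(x)\le tf(\bar V)\le Tf(\bar V)\le J.
$$

If $J=M(x)$, then $t=T$ and both inequalities in (1) are equalities. The first makes $|u|$ constant, and the second makes the direction of $u$ constant. ∎

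Concatenating two glides now shows that $M$ is subadditive. Hence it is convex, and so continuous.

## III. Solution Concept and Algorithm

### A. The Local Obstacle Map

Place the origin at $P_A$. The first three definitions are those of [1].

**Definition 1** (Free space and direct reachability). Let

$$
LO(X)=z_A-M(X)-\mathrm{DTM}(X),\qquad \mathrm{FREE}=\{LO\ge0\},\qquad \mathrm{OBST}=\{LO<0\}.
$$

An *obstacle* is a connected component of OBST. A point $X$ is *directly reachable* if $[0,X]\subset\mathrm{FREE}$. We write $D$ for the set of these points.

Both FREE and $D$ are closed. A free point lies either on $\partial\mathrm{OBST}$ or in the interior of FREE. The optimal straight glide to a point $X\in D$ is feasible, since its clearance above $\lambda X$ is $LO(\lambda X)$.

**Definition 2** (FTP). A point $P\in D\cap\partial\mathrm{OBST}$ is a *free tangent point* if $\lambda P\in D\setminus\partial\mathrm{OBST}$ for all $\lambda>1$ close enough to $1$.

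**Definition 3** (Essential FTPs). Let $P_B\in\mathrm{FREE}\setminus D$, and let $\mathcal O$ be an obstacle. Its *spokes* are the segments from $P_A$ to the FTPs on $\partial\mathcal O$. Its *cells* are the components of the plane with $\mathcal O$ and its spokes removed. An FTP on $\partial\mathcal O$ is *essential* for $\mathcal O$ if it lies on the boundary of the cell that contains $P_B$.

The cells are the regions $C_i$ of [1, Definition 6], and the essential FTPs are the corners $P_j,P_{j+1}$ of the region containing $P_B$. When there are finitely many obstacles, every FTP lies on the boundary of at least one of them.

We now state the two non-degeneracy conditions.

**Assumption 1.** Every free point sufficiently close to $P_A$ is directly reachable.

This holds if the initial clearance is positive, as the optimization problem in [1] requires. It also holds at a point on the boundary of polygonal obstacles, which is the case arising in the algorithm of [1].

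**Definition 4** (Unpinched trajectory). A path from $P_A$ to $P_B$ is *clear* if, apart from its endpoints, it lies in the interior of FREE. A trajectory is *unpinched* if every neighborhood of its track contains a clear path.

By Theorem 1, a trajectory with positive clearance stays in the open set $\{LO>0\}$. So every uniform limit of such trajectories from $(P_A,z_A)$ to $P_B$ is unpinched, whatever the terrain. Moreover, every feasible trajectory is unpinched if FREE is a surface with boundary, that is, if simple curves that do not touch separate it from the obstacles. In that case the track can be pushed slightly inwards.

### B. Optimal Obstacle Avoidance

**Lemma 1** (Exchange). *The track of a feasible trajectory lies in FREE. If an ALO trajectory visits a point $X\in D$, then up to that visit it is an optimal straight glide along $[0,X]$.*

*Proof.* By Theorem 1, the altitude above any point $Y$ of the track is at most $z_A-M(Y)$. This gives the first claim.

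If the second claim failed, then by Theorem 1 the optimal straight glide to $X$, which is feasible, would arrive strictly higher. Continuing with the original controls would give a feasible trajectory of smaller loss. ∎

Now let $P_B\in\mathrm{FREE}\setminus D$. The *shadow* $S$ of the target is the connected component of $\mathrm{FREE}\setminus D$ that contains $P_B$. By Assumption 1, $P_A\notin\overline S$.

**Lemma 2** (Sliding). *Under Assumption 1, let $X\in D\cap\overline S$ be an interior point of FREE. Then $[0,X]$ contains an FTP that lies in $\overline S$.*

*Proof.* Move from $X$ towards the origin, and stop at the first point $P=aX$ that is on $\partial\mathrm{OBST}$ or is the origin. Then $0\le a<1$.

Fix $\lambda\in(a,1)$. The compact segment $[\lambda X,X]$ lies in the interior of FREE, so $[\lambda Y,Y]$ is free for every $Y\in S$ close to $X$. No point of $[\lambda Y,Y]$ is directly reachable, since otherwise $Y$ would be. Hence this segment lies in $S$. Letting $Y\to X$ and then $\lambda\to a$ gives $P\in\overline S$.

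In particular $P$ is not the origin, so $P\in\partial\mathrm{OBST}$. Since $P\in D$ and $(P,X]\subset D\setminus\partial\mathrm{OBST}$, the point $P$ is an FTP. ∎

**Theorem 2** (Tangent-point theorem). *Suppose that $P_B$ is not directly reachable, that there are finitely many FTPs, and that Assumption 1 holds. Then every unpinched ALO trajectory begins with an optimal straight glide from $P_A$ to an FTP. This FTP can be chosen so that it is essential for every obstacle on whose boundary it lies.*

*Proof.* The target is free by Lemma 1, so $S$ is defined. Let $E$ be the set of points $X\in D$ such that $[0,X]$ contains an FTP lying in $\overline S$. The set $E$ is closed, being the intersection of $D$ with a finite union of closed rays.

Take any clear path, and let $X$ be its last point in $D$. The rest of the path lies in $S$, so $X\in\overline S$. Thus $X$ is neither $P_A$ nor $P_B$, and is therefore interior to FREE. By Lemma 2, $X\in E$.

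So every clear path meets $E$. The open complement of $E$ therefore cannot contain the track of an unpinched trajectory. By Lemma 1, an unpinched ALO trajectory flies straight to a point of $E$, and on the way it passes an FTP $P\in\overline S$.

Finally, let $P\in\partial\mathcal O$. The shadow is connected and meets neither $\mathcal O$ nor its spokes, which lie in $D$. So it is contained in the cell of $P_B$. As $P$ lies on a spoke and in $\overline S$, it is on the boundary of that cell. ∎

When $P_A$ lies on an obstacle, [1] adds further FTPs along the boundary tangents at $P_A$. Under Assumption 1 these are not needed. Including them leaves the proof unchanged, because their spokes also lie in $D$.

For completeness, we check that Definition 3 selects at most a pair. Call an obstacle *accessible* if each of its boundary points is the end of an arc that otherwise lies in the obstacle. Polygonal obstacles are accessible, and so are obstacles bounded by finitely many disjoint simple closed curves.

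We use the theta-curve lemma [9, Lemma 64.1]: three arcs that share their endpoints and are otherwise disjoint divide the sphere into three regions, and the boundary of each region is the union of two of the arcs.

**Proposition 1.** *The essential FTPs of an accessible obstacle lie on at most two rays from $P_A$.*

*Proof.* Take three FTPs $P_1,P_2,P_3\in\partial\mathcal O$ on distinct rays. Join $P_1$ to $P_2$ by an arc through $\mathcal O$. Draw a second arc from $P_3$ through $\mathcal O$, stopping when it first meets the first arc. With the three spokes, we obtain three arcs from $P_A$ to a point of $\mathcal O$, disjoint except at their ends, with $P_i$ interior to the $i$-th arc. The cell of $P_B$ lies in one of the three regions they determine, so its boundary misses some $P_i$. ∎

On each ray only the nearest essential FTP is needed, since a straight glide to a farther one passes through it. Thus two points per obstacle suffice.

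### C. The ALO Trajectory Planning Algorithm

The search graph of [1] has root $(P_A,z_A)$. At a vertex $(P,z)$ with $P\ne P_B$, one forms the local obstacle map from that state. The successors are chosen as follows:

- If $P_B$ is directly reachable, it is the only successor.
- If $P_B$ is not free, there are no successors.
- Otherwise, the successors are the essential FTPs of the obstacles.

A successor $Q$ gives the vertex $(Q,z-M(Q-P))$ and an edge of cost $M(Q-P)$.

**Theorem 3.** *Suppose that, at every vertex of the third kind, there are finitely many obstacles and FTPs, Assumption 1 holds, and the ALO trajectories are unpinched. Then every ALO trajectory leaves each non-target vertex that it visits along an edge of the graph. If, in addition, the graph is finite and an ALO trajectory exists, then A\* with heuristic $M(P_B-P)$ returns an ALO trajectory.*

*Proof.* The part of an ALO trajectory that follows a vertex is ALO from that state. By Lemma 1 or Theorem 2, it begins with an edge. Altitude decreases strictly along edges, so in a finite graph these edges, starting at the root, lead to $P_B$.

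Conversely, every path from the root is a feasible trajectory. Hence a cheapest path to $P_B$ is ALO. By Theorem 1, the heuristic never overestimates the remaining cost. On a finite graph with positive costs, A\* with such a heuristic returns a cheapest path to a goal vertex whenever one exists [10]. ∎

This recovers [1, Theorems 4 and 5] for exact local maps. We make no claim about the error caused by replacing these maps with gridded approximations.

## IV. Conclusion

The tangent-point theorem rests on two facts. An optimal trajectory is straight up to any directly reachable point that it visits. A point on the edge of the target's shadow stays on that edge as it slides towards the aircraft, until it meets an obstacle. For finitely many FTPs, and outside the two degenerate cases below, these facts give both the tangent point and its membership in the essential pair.

## Appendix: The Strict Constraint and the Degenerate Cases

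**The strict constraint.** An optimal trajectory is straight near any time at which its clearance is positive. To see this, replace a short arc by the optimal straight glide with the same horizontal endpoints. The replacement clears the terrain by continuity, and the remainder is flown no lower. By Theorem 1, the loss decreases unless the arc was straight.

Under the constraint $z>\mathrm{DTM}(x)$, an optimal trajectory is therefore straight throughout, so $P_B$ is directly reachable. Read with that constraint, Theorems 2 and 3 of [1] hold vacuously.

In the two examples below the air is still, and units are chosen so that $M(x)=|x|$.

**A pinched trajectory.** Let $P_A=(0,0)$, $z_A=0$ and $\mathrm{DTM}(x)=-|x|-LO(x)$, where

$$
LO(x_1,x_2)=\max\{\,1-|x_1|-|x_2|,\ \ x_2-2|x_1-1|\,\}.
$$

The free space consists of a square and a wedge that meet only at $Q=(1,0)$. The set $D$ is the square. Assumption 1 holds, and there are no FTPs.

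Take $P_B=(1,1)\notin D$. The broken line $P_AQP_B$ is feasible: its first leg lies in $D$, and its clearance above $(1,y)$ is $\sqrt{1+y^2}-1\ge0$. It is ALO, because every feasible track to $P_B$ passes through $Q$. So the word "unpinched" cannot be dropped from Theorem 2.

**A start on a curved hillside.** Let $\mathrm{DTM}(x)=-2|x|$, $P_A=(1,0)$ and $z_A=-2$, with the origin now at the summit. After distance $s$ on an optimal straight glide at angle $\theta$ to the outward radius, the clearance is

$$
2\sqrt{1+2s\cos\theta+s^2}-2-s.
$$

For $s>0$ this has the sign of $3s+8\cos\theta-4$. Hence $D$ is the wedge $|\theta|\le\pi/3$, the clearance is positive on it away from $P_A$, and Assumption 1 fails. The only FTPs in the sense of [1] are the two added along the boundary tangents at $P_A$.

The spiral $|x|=1+s/2$, with $s$ its arc length, is feasible and reaches a point $P_B$ on the negative first axis. This point is not in $D$. An ALO trajectory to it exists by the Arzelà–Ascoli theorem and the lower semicontinuity of length. It is unpinched, because the single obstacle is bounded by a simple closed curve.

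Suppose this trajectory began with a straight segment. Its clearance at the end of the maximal such segment would be positive. By the first paragraph of this Appendix, that end would have to be $P_B$, contradicting $P_B\notin D$. So the trajectory has no initial straight segment, and Assumption 1 cannot be dropped.
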